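# Dependent left-truncation in transformation models: identification, and rate-optimal screening of Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased sampling; Dependent truncation; Identifiability; Sure screening property; Ultrahigh-dimensionality

## Abstract

Concordance screening for left-truncated and right-censored data can fail when the entry time depends on the covariates and on the lifetime. We allow both kinds of dependence. Entry and failure times follow linear transformation models with unknown transformations and an unknown joint error law, and residual censoring is independent. Suppose that the transformations are smooth, the error density is smooth and positive, and two covariates with full support move the two indices in different directions. We prove that the observed data then identify the whole population law, including the part that is never sampled. Any one observable rectangle of entry and failure times already identifies the active set and the error law. For Gaussian covariates whose two indices are not collinear, we construct a closed-form screening statistic. It recovers the absolute complete-data concordance signals, up to a common factor, with uniform error of order $\sqrt{\log(np)/n}$. The constant depends on the nuisance laws, and the order is optimal when $p\ge n$.

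## 1. Introduction

A prevalent cohort recruits only subjects who are event-free at entry and follows them for a limited time, so its data are left-truncated and right-censored (LTRC). When covariates far outnumber subjects, the analysis usually begins with *feature screening* (Fan and Lv, 2008). For complete data, Ma et al. (2017) screened by the derivative of a smoothed concordance index (C-index). Many procedures allow right-censoring (e.g., Yang et al., 2016; Chen et al., 2026). Chen (2024) carried concordance screening over to LTRC data, using the weights of Hartman et al. (2023).

Those weights are designed for entry times unrelated to the lifetime and the covariates. In practice, entry often depends on the covariates and on unmeasured health. A covariate may then appear to affect survival only because it affects entry, and it is not clear that the sample determines the informative covariates at all.

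Earlier work restricts the dependence. Quasi-independence can be tested (Tsai, 1990), but even a factorized observed density need not determine the population law (Vakulenko-Lagun et al., 2019). Chaieb et al. (2006) specified a copula family. Emura and Wang (2016) and Chiou et al. (2019) specified how the two times are linked. Wang et al. (2024) assumed independence given the covariates, and Wang et al. (2025) used correctly classified proxies of a latent factor. The selection models of Honoré et al. (1997) leave the joint error law unspecified but have known scales and fixed dimension. Recent algorithms for truncated regression assume Gaussian errors (Lee et al., 2024; Kouridakis et al., 2026) or a known baseline hazard (Zilberstein et al., 2026).

In this paper both times follow linear transformation models, and both transformations and the copula of the errors are unknown. There are two main results.

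* **Identification.** Under smoothness, positivity and a rank condition on two covariates with full support, the population law is identified (Theorem 3.1). No copula family, symmetry, exclusion restriction or proxy is needed. If only one rectangle of times is used, a single type of ambiguity remains. It requires independent errors, one of them of extreme-value type, as in the Cox model.
* **Screening.** For Gaussian covariates with non-collinear indices, the effect of a covariate on entry can be removed without estimating the transformations or the copula. The resulting statistic has the sure screening property at the complete-data rate (Theorems 3.2 and 3.3).

To our knowledge, neither result was available. The first is a counterpart for truncation of the competing risks theorems of Heckman and Honoré (1989) and Lee (2006). In those theorems every subject is sampled, whereas here the density at each covariate value is seen only up to an unknown factor. Comparing derivatives in the response and in the covariates goes back to Horowitz (1996). The second result uses Stein's (1981) identity, in the tradition of Brillinger (1982), together with balancing weights (Athey et al., 2018). Its main new ingredient is Lemma 4.1, which shows that exact balance never removes the survival signal.

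Section 2 describes the model and shows how the C-index fails. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits. Two quoted inequalities appear in the Appendix.

## 2. Preliminary

### 2.1. Data structure

In the target population, let $\widetilde{\mathbf X}\in\mathbb R^p$ be the covariate vector, $\widetilde A>0$ the entry time and $\widetilde T>0$ the failure time. Let $\alpha=P(\widetilde T\ge\widetilde A)>0$, and let $(\mathbf X,A,T)$ have the law of $(\widetilde{\mathbf X},\widetilde A,\widetilde T)$ given $\widetilde T\ge\widetilde A$. With residual censoring time $C$, put $Y=\min(T,A+C)$ and $\Delta=\mathbb I(T\le A+C)$. We observe $n$ independent copies of $(\mathbf X,A,Y,\Delta)$. The following assumptions hold throughout.

**(A1)** For unknown increasing bijections $h_1,h_2:(0,\infty)\to\mathbb R$,
$$
V_1\triangleq h_1(\widetilde A)=\gamma^\top\widetilde{\mathbf X}+\varepsilon_1,\qquad V_2\triangleq h_2(\widetilde T)=\beta^\top\widetilde{\mathbf X}+\varepsilon_2, \tag{1}
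$$
where $\varepsilon=(\varepsilon_1,\varepsilon_2)$ is independent of $\widetilde{\mathbf X}$ and has an unknown joint law.

**(A2)** $C$ is positive and independent of $(\mathbf X,A,T)$. For some $\tau>0$, the function $F(c)=P(C>c)$ is continuous on $[0,\tau]$ and $P(Y-A>\tau)>0$.

Model (1) contains the Cox, proportional odds and accelerated failure time models, with or without a frailty shared by the two times. The active set is $\mathcal I=\{k:\beta_k\ne0\}$. Multiplying either equation of (1) by a positive constant, or adding a constant to both of its sides, does not change the population law. We call these changes *renormalizations*.

A rectangle $Q=[a_0,a_1]\times[t_0,t_1]$ is *observable* if $0<a_0<a_1<t_0<t_1\le a_0+\tau$. Fix one, and let $I\times J$ be the image of its interior under $(h_1,h_2)$. Put $\omega=\Delta\,\mathbb I\{(A,Y)\in Q\}/F(Y-A)$. For every integrable $\varphi$ that vanishes when $(a,t)\notin Q$,
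$$
E\{\omega\,\varphi(\mathbf X,A,Y)\}=\alpha^{-1}E\{\varphi(\widetilde{\mathbf X},\widetilde A,\widetilde T)\}. \tag{2}
$$
In every setting below $T-A$ has no atoms, so the product-limit formula identifies $F$ on $[0,\tau]$. Hence the data determine the law of $(\widetilde{\mathbf X},\widetilde A,\widetilde T)$ given $(\widetilde A,\widetilde T)\in Q$.

### 2.2. The C-index under dependent truncation

When $\widetilde{\mathbf X}$ has finite variances, define
$$
\rho_k=\operatorname{cov}(\widetilde X_{(k)},\beta^\top\widetilde{\mathbf X}),\qquad \eta_k=\operatorname{cov}(\widetilde X_{(k)},\gamma^\top\widetilde{\mathbf X}).
$$
Suppose that $\widetilde{\mathbf X}$ is Gaussian and $\beta^\top\widetilde{\mathbf X}$ is nondegenerate, and let $q_2$ be the density of $V_2$. By Stein's identity, the complete-data signal of Ma et al. (2017) is
$$
E\{(\widetilde X_{i,(k)}-\widetilde X_{j,(k)})\,\mathbb I(\widetilde T_i>\widetilde T_j)\}=2\rho_k\int q_2^2 .
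$$
It follows that $\rho_k=0$ exactly when $\widetilde X_{(k)}$ and $\widetilde T$ are independent.

The statistic of Chen (2024) averages $X_{i,(k)}-X_{j,(k)}$ over pairs with $\Delta_i=1$ and $A_j\le Y_i<Y_j$, using weights that depend on $Y_i$. Under (1), it need not estimate a multiple of $\rho_k$. For example, take $h_1=h_2=\log$, no censoring, and centered Gaussian covariates and errors. Suppose that $V_1$ given $V_2=s$ is $N(bs,v^2)$ with $b\ne0$ and $v>0$. If $\rho_k=0$ and $\eta_k\neq0$, then
$$
E(\widetilde X_{(k)}\mid V_1\le y,\,V_2=s)=-\frac{\eta_k}{v}\,\frac{\Phi'}{\Phi}\Big(\frac{y-bs}{v}\Big),
$$
where $\Phi$ is the standard normal distribution function. This is strictly monotone in $s$. A comparable pair contrasts $s=y$ with some $s>y$, so every positive weight gives a nonzero signal to this irrelevant covariate. The signal is linear in $(\eta_k,\rho_k)$, so it also vanishes for some covariates with $\rho_k\ne0$.

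## 3. Main results

### 3.1. Identification

We use two conditions.

**(C1)** $h_1$ and $h_2$ are $C^3$ with positive derivatives, and $\varepsilon$ has a positive $C^2$ density $f$ on $\mathbb R^2$.

**(C2)** Given the remaining covariates $\widetilde{\mathbf X}'$, the pair $(\widetilde X_{(1)},\widetilde X_{(2)})$ has a positive density on $\mathbb R^2$, and $\gamma_1\beta_2\ne\gamma_2\beta_1$. The vector $\widetilde{\mathbf X}'$ is not concentrated on an affine hyperplane.

The covariate law is otherwise unknown, and $\widetilde{\mathbf X}'$ may be discrete. We call equation $j$ of (1) *exceptional* if $\varepsilon_1$ and $\varepsilon_2$ are independent and $\varepsilon_j$ has a density proportional to
$$
y\mapsto\exp(-\kappa y-be^{-\kappa y}),\qquad \kappa\neq0,\ b>0. \tag{3}
$$
The case $\kappa<0$ is the Cox model, and $\kappa>0$ is the Cox model in reversed time.

**Theorem 3.1.** *Let the true model satisfy (C1) and (C2), and let a second model, marked by stars, satisfy (C1). Suppose that both give the same law of $(\widetilde{\mathbf X},\widetilde A,\widetilde T)$ conditional on $(\widetilde A,\widetilde T)\in Q$. After a renormalization of the second model, the following hold.*

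*(a) Coefficients and dependence: $\gamma^*=\gamma$, $\beta^*=\beta$ and $f^*=f$. In particular, $\mathcal I$ is identified.*

*(b) Transformations: $h_j^*=h_j$ on the corresponding side of $Q$, unless equation $j$ is exceptional. In that case $e^{-\kappa h_j^*}-e^{-\kappa h_j}$ is constant on that side. If neither equation is exceptional, the two models also have the same law of $\widetilde{\mathbf X}$ and give $Q$ the same probability.*

*(c) The population law: if the two models give the same law of $(\mathbf X,A,Y,\Delta)$, then they give the same law of $(\widetilde{\mathbf X},\widetilde A,\widetilde T)$. This holds in the exceptional cases too.*

The exception in (b) is the familiar fact that, in the Cox model, data after time $t_0$ do not reveal the baseline hazard accumulated before $t_0$. Under (C1) and (C2), only extreme-value errors have this defect, and any dependence between the errors removes it.

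The support requirement in (C2) cannot simply be dropped from (a). Suppose that $\beta^\top\widetilde{\mathbf X}$ is bounded, the errors are independent, and the density of $\varepsilon_2$ is exponential on a long enough interval. Then the law on $Q$ is also produced by $\beta^*=0$ and a reweighted covariate law.

### 3.2. Feature screening via balanced contrasts

Let $\mathcal H$ be the tensor product Sobolev space $H_0^2[a_0,a_1]\otimes H_0^2[t_0,t_1]$, with $\|g\|^2=\iint_Q(\partial_a^2\partial_t^2g)^2$. Extended by zero, each $g\in\mathcal H$ is $C^1$, and $g$ and $\nabla g$ are bounded by a constant times $\|g\|$. Let $\mathcal U=H^1[a_0,a_1]$, with $\|u\|^2=u(a_0)^2+\int u'^2$.

Suppose that $\widetilde{\mathbf X}\sim N(\mu,\Sigma)$ and that $h_1,h_2$ are $C^2$ with positive derivatives. Apply Stein's identity to $g\circ(h_1^{-1},h_2^{-1})$ conditionally on $\varepsilon$, and use (2). For every $g\in\mathcal H$ this gives
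$$
E\{\omega g(A,Y)(X_{(k)}-\mu_k)\}=\eta_k\,(Dg)(1/h_1')+\rho_k\,\theta(g), \tag{4}
$$
where
$$
(Dg)(u)=E\{\omega\,u(A)\,\partial_ag(A,Y)\},\qquad \theta(g)=E\{\omega\,\partial_tg(A,Y)/h_2'(Y)\}.
$$
The first term on the right of (4) is the effect of the covariate on entry. Because $h_1$ is unknown, we make $(Dg)(u)$ small for all $u\in\mathcal U$ at once.

Define $\widehat\omega_i$ by replacing $F$ in $\omega_i$ with its left-continuous Kaplan–Meier estimator, computed from the residual times $Y_i-A_i$. Put $\lambda_n=\sqrt{\log(np)/n}$ and
$$
\|\widehat Dg\|=\sup_{\|u\|\le1}\Big|\frac1n\sum_{i=1}^n\widehat\omega_i\,u(A_i)\,\partial_ag(A_i,Y_i)\Big|,
$$
$$
\mathcal G=\Big\{g\in\mathcal H:\ \sum_{i=1}^n\widehat\omega_i\,g(A_i,Y_i)=0,\quad \|g\|^2+\lambda_n^{-2}\|\widehat Dg\|^2\le1\Big\}.
$$
For a threshold $\nu_n$, the screening statistic and the estimated active set are
$$
\widehat\rho_k=\max_{g\in\mathcal G}\ \frac1n\sum_{i=1}^n\widehat\omega_i\,g(A_i,Y_i)\,X_{i,(k)},\qquad \widehat{\mathcal I}=\{k:\widehat\rho_k>\nu_n\}. \tag{5}
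$$

Problem (5) has a closed-form solution. The reproducing kernel of $\mathcal U$ is $1+\min(a,a')-a_0$. That of $\mathcal H$ is a product of two rescaled copies of the kernel $x^2(1-y)^2(3y-x-2xy)/6$, $0\le x\le y\le1$. We may restrict $g$ to the span of the $2n$ representers of $g(A_i,Y_i)$ and $\partial_ag(A_i,Y_i)$. Then (5) maximizes a linear form over an ellipsoid, so
$$
\widehat\rho_k^{\,2}=-\frac12\sum_{i,j}\Omega_{ij}\,(X_{i,(k)}-X_{j,(k)})^2
$$
for a positive semidefinite matrix $\Omega$ with zero row sums. This matrix does not involve the covariates, and all $p$ statistics cost $O(n^3+n^2p)$ operations.

### 3.3. Sure screening property

The following conditions replace (C1) and (C2). They require no density or moment of $\varepsilon$.

**(C3)** $\widetilde{\mathbf X}\sim N(\mu,\Sigma)$ with $\mu$ and $\Sigma$ unknown and $\Sigma_{kk}\le1$. The functions $h_1,h_2$ are $C^2$ with positive derivatives.

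**(C4)** Let $\Gamma$ be the covariance matrix of $(\gamma^\top\widetilde{\mathbf X},\beta^\top\widetilde{\mathbf X})$. One of the following holds:

* (i) $\Gamma$ is nonsingular;
* (ii) $\gamma=0$, $\varepsilon_1$ and $\varepsilon_2$ are independent, $\Gamma_{22}>0$, and $P(a_0<\widetilde A<a_1)>0$.

Case (i) allows any dependence between the errors. Case (ii) is independent truncation with an unspecified entry law. The procedure is the same in both cases.

**Theorem 3.2.** *Assume (C3) and (C4). There is a constant $K\geq 1$, depending only on $Q$, $\tau$, $h_1$, $h_2$, $\Gamma$ and the laws of $(\widetilde A,\widetilde T)$ and $C$, with the following property. If $\lambda_n\le1/K$, then (a) and (b) hold with probability at least $1-1/(np)$.*

*(a) The uniform bound: for a random $\widehat m\in[1/K,K]$ that does not depend on $k$,*
$$
\max_{1\le k\le p}\big|\widehat\rho_k-\widehat m\,|\rho_k|\big|\le K\lambda_n. \tag{6}
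$$

*(b) The sure screening property: for every $\nu_n\ge2K\lambda_n$,*
$$
\{k:|\rho_k|\ge2K\nu_n\}\subseteq\widehat{\mathcal I}\subseteq\{k:|\rho_k|>\nu_n/(2K)\},\qquad |\widehat{\mathcal I}|\le \frac{4K^2\,\Gamma_{22}\|\Sigma\|_{\rm op}}{\nu_n^2}.
$$

Thus $\widehat{\mathcal I}\supseteq\mathcal I$ when $\min_{k\in\mathcal I}|\rho_k|\ge2K\nu_n$. This is the usual marginal signal condition, and it concerns only the untruncated population. Moreover, no covariate independent of $\widetilde T$ is retained, even if it strongly affects entry. The theorem allows $\log p=o(n)$.

**Remark 3.1.** Binary covariates can be included. Suppose that $\widetilde{\mathbf X}$ has further components that are mutually independent, independent of the Gaussian block, and satisfy $|\widetilde X_{(k)}-\mu_k|\le1$. Suppose also that $\Gamma$, computed from the Gaussian block, is nonsingular. Then (6) remains true, with an additional error $K(\beta_k^2+\gamma_k^2)$ for each further component.

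The next result shows that the order $\lambda_n$ cannot be improved when $p\ge n$. Let $\mathbf e_k$ denote the $k$th unit vector.

**Theorem 3.3.** *Let $\widetilde{\mathbf X}\sim N(0,\mathbf I_p)$, $\varepsilon\sim N(0,\mathbf I_2)$, $h_1=h_2=\log$ and $\gamma=\mathbf e_1$. Let $\beta=(1-\vartheta^2)^{1/2}\mathbf e_2+\vartheta\mathbf e_k$, where $k\geq 3$ and $\vartheta^2=\log p/(16n)\le1$, so that $\rho_k=\vartheta$. For all large $p$ and every rule that retains at most $\sqrt p$ covariates, there is a $k$ for which the rule misses covariate $k$ with probability at least $1/2$.*

For a fixed censoring law, the quantities that determine $K$ are the same throughout this family.

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 3.1

**Step 1: two differential equations.** Put $\ell=\log f$ and $\ell^*=\log f^*$, with subscripts denoting partial derivatives. Let $\phi=h_1^*\circ h_1^{-1}$ and $\psi=h_2^*\circ h_2^{-1}$. For a covariate value $x$, write $z=(\gamma^\top x,\beta^\top x)$ and $\pi(x)=P\{(\widetilde A,\widetilde T)\in Q\mid \widetilde{\mathbf X}=x\}>0$. Define $z^*$ and $\pi^*$ in the same way.

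Equality of the conditional densities on $Q$ gives, for almost every $x$ and all $(r,s)\in I\times J$,
$$
\ell(r-z_1,s-z_2)-\ell^*\{\phi(r)-z_1^*,\psi(s)-z_2^*\}=N(x)+\log\phi'(r)+\log\psi'(s), \tag{7}
$$
where $N=\log(\pi/\pi^*)$. By (C2) and continuity, for almost every $x'$ this holds for all $(x_1,x_2)$. Fix such an $x'$. Then $z$ ranges over $\mathbb R^2$ and $z^*=Mz+d(x')$, where $M=(m_{ij})$ does not depend on $x'$ and $d$ is linear.

Let $u=1/\phi'$ and $w=1/\psi'$. Differentiating (7) in $r$ and in $s$ gives $\ell_1^*=u\ell_1+u'$ and $\ell_2^*=w\ell_2+w'$. Differentiate (7) in $z_1$ or $z_2$ and substitute these expressions. We find that $U\ell_1+W\ell_2+U'+W'$ does not depend on $(r,s)$ for either of the pairs
$$
(U(r),W(s))=(m_{11}u-1,\ m_{21}w),\qquad (U(r),W(s))=(m_{12}u,\ m_{22}w-1). \tag{8}
$$
One more differentiation, in $s$ or in $r$, gives
$$
U\ell_{12}+W\ell_{22}+W'\ell_2+W''=0,\qquad W\ell_{12}+U\ell_{11}+U'\ell_1+U''=0. \tag{9}
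$$
Because $z$ is free, (9) holds for every $(r,s)\in I\times J$ with the derivatives of $\ell$ evaluated at any point of $\mathbb R^2$.

**Step 2: dependent errors.** In this case $\ell_{12}$ is nonzero at some point. Evaluating (9) there shows that $U$ and $W$ are constant. Then (9) says that $U\ell_1+W\ell_2$ is constant on $\mathbb R^2$. If $(U,W)\ne0$, the density $f$ is exponential or constant along every line in that direction, which contradicts integrability. So both pairs in (8) vanish. Therefore $M$ is diagonal, $\phi'=m_{11}>0$ and $\psi'=m_{22}>0$.

**Step 3: independent errors.** Let $L$ be the log-density of $\varepsilon_2$. The first equation of (9) becomes
$$
W(s)L''(y)+W'(s)L'(y)+W''(s)=0,\qquad s\in J,\ y\in\mathbb R.
$$
Suppose that $W\not\equiv0$. By integrability $L'$ is not constant, so $W'/W$ and $W''/W$ are constant on $\{W\ne0\}$. By continuity, $W$ is a multiple of $e^{\kappa s}$ on all of $J$, and $L''+\kappa L'+\kappa^2=0$. The only log-densities solving this equation are those of (3).

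Consequently, in all cases
$$
m_{21}w=c_1e^{\kappa s},\qquad m_{22}w=1+c_2e^{\kappa s},\qquad\kappa\ne0,
$$
with $c_1=c_2=0$ unless the second equation of (1) is exceptional. If $m_{21}\ne0$ or $m_{22}=0$, the constant function 1 would be a multiple of $e^{\kappa s}$. Hence $m_{21}=0$ and $m_{22}\ne0$. By symmetry, $m_{12}=0$ and $m_{11}\ne0$.

If $c_2=0$, then $\psi'=m_{22}>0$. Otherwise, (3) and $\ell_2^*=w\ell_2+w'$ give
$$
m_{22}\,\ell_2^*=-\kappa+\kappa b\,(e^{-\kappa s}+c_2)\,e^{\kappa z_2}.
$$
For fixed $(r,s,z_1)$, the term $\ell^*$ in (7) therefore equals $\kappa z_2-b(e^{-\kappa s}+c_2)e^{\kappa z_2}$ plus a constant. Integrability of $f^*$ forces $e^{-\kappa s}+c_2>0$. Thus $m_{22}>0$, and
$$
\psi(s)=m_{22}\,\bar s+\text{constant},\qquad \bar s\triangleq-\kappa^{-1}\log(e^{-\kappa s}+c_2).
$$
A direct calculation shows that
$$
L(\bar s-z_2)+\log\frac{d\bar s}{ds}=L(s-z_2)-bc_2e^{\kappa z_2}.
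$$
So (7) keeps its form when $\bar s$ replaces $s$ as the coordinate: only $N$ changes, and $\psi$ becomes affine. The same argument applies to $r$.

**Step 4: proof of (a) and (b).** After these replacements, if any are needed, $\phi$ and $\psi$ are affine with positive slopes $m_{11}$ and $m_{22}$. Renormalize the second model so that both are the identity. Then $M$ is the identity matrix, and (7) reads
$$
\ell(y)-\ell^*\{y-d(x')\}=N(x),\qquad y=(r,s)-z.
$$
For fixed $x'$, the left side is constant on every translate of an open rectangle, and hence on $\mathbb R^2$. The constant is zero because $f$ and $f^*$ both integrate to one.

A density has no nonzero period, so $d(\widetilde{\mathbf X}')$ is almost surely constant. By (C2), the linear map $d$ is zero. This proves (a) and the statements about $h_j^*$ in (b).

If neither equation is exceptional, no replacement was made, and $N=0$ gives $\pi=\pi^*$. The law of $\widetilde{\mathbf X}$ given $Q$ is proportional to $\pi(x)P(\widetilde{\mathbf X}\in dx)$. Dividing by $\pi$ and normalizing shows that the two covariate laws agree. So do the two values of $E\pi(\widetilde{\mathbf X})$.

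**Step 5: proof of (c).** By (2), parts (a) and (b) apply to every rectangle that is observable in both models. The renormalization is determined by (a), so it is the same for all these rectangles. Every positive time lies inside the entry side of one such rectangle and inside the failure side of another.

Hence either $h_j^*=h_j$ everywhere, or $e^{-\kappa h_j^*}-e^{-\kappa h_j}$ is constant on $(0,\infty)$. In the second case both terms have infimum zero, so the constant is zero. Thus $h_j^*=h_j$ and $\pi^*=\pi$, and the covariate laws agree as in Step 4. □

### 4.2. Proof of Theorem 3.2

The main point is that some contrast is exactly balanced and still carries signal. Write $V=(V_1,V_2)$.

**Lemma 4.1.** *Under (C3) and (C4), there is a $G\in C_c^\infty(I\times J)$ such that*
$$
E\,G(V)=0,\qquad E\{\partial_rG(V)\mid V_1\}=0,\qquad E\,\partial_sG(V)>0.
$$

*Proof.* Suppose first that $V_1$ and $V_2$ are independent, which covers case (ii) of (C4). The density $q_2$ is a Gaussian convolution, so it is positive and analytic. If $q_2'/q_2$ were constant on $J$, it would be constant on $\mathbb R$, contradicting integrability. Hence some $\psi\in C_c^\infty(J)$ has $\int\psi q_2=0$ and $\int\psi q_2'<0$. Take $G(r,s)=\phi(r)\psi(s)$, where $\phi\in C_c^\infty(I)$ and $E\phi(V_1)>0$.

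Now let $\Gamma$ be nonsingular and let $V_1,V_2$ be dependent. The density $q$ of $V$ is positive and analytic, so $\partial_r\partial_s\log q$ does not vanish identically on $I\times J$. Suppose that no suitable $G$ exists, and define
$$
\mathcal K=\Big\{G\in C_c^\infty(I\times J):\int\partial_rG(r,s)\,q(r,s)\,ds=0\text{ for all }r\Big\}.
$$
On $\mathcal K$, the functional $E\partial_sG(V)$ vanishes whenever $EG(V)$ does. It therefore equals $c\,EG(V)$ for some constant $c$. Integrating by parts,
$$
\iint G\,(\partial_sq+cq)=0\qquad\text{for all }G\in\mathcal K. \tag{10}
$$

*A transport equation.* Choose $\psi_1,\psi_2,\psi_3\in C_c^\infty(J)$ and put $m_j(r)=\int\psi_jq\,ds$. Since $\partial_r\partial_s\log q\not\equiv0$, we can take $\psi_1,\psi_2$ nonnegative and nonzero, with $m_1/m_2$ nonconstant on $I$. The function $\psi_3$ is arbitrary. Let $S_j$ be an antiderivative of $\int\psi_j(\partial_sq+cq)\,ds$, and let $\Pi(r)$ be the orthogonal projection of $\mathbb R^3$ onto $m(r)^\perp$.

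Take any $y\in C_c^\infty(I;\mathbb R^3)$ with $\int\Pi y=0$, and put $\phi(r)=\int_{-\infty}^r\Pi y$. Then $\phi$ has compact support in $I$ and $\phi'\cdot m=0$, so $\sum_j\phi_j(r)\psi_j(s)\in\mathcal K$. By (10),
$$
0=\int\phi\cdot S'=-\int y\cdot\Pi S.
$$
This functional of $y$ vanishes on the common kernel of the three components of $\int\Pi y$, so it is a linear combination of them. Thus $\Pi S=\Pi b$ for some $b\in\mathbb R^3$. Equivalently, $S=b-um$ for a smooth real function $u$ on $I$.

The first two components determine $u$ uniquely. Indeed, if $\bar u$ were another solution, both $(u-\bar u)m_1$ and $(u-\bar u)m_2$ would be constant, whereas $m_1/m_2$ is not. So $u$ does not depend on $\psi_3$. Differentiating the third component and varying $\psi_3$ gives
$$
\partial_sq+cq+\partial_r\{u(r)\,q\}=0 \tag{11}
$$
on $I\times J$. By analyticity in $s$, (11) holds on $I\times\mathbb R$.

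*A Gaussian convolution cannot satisfy (11).* Let $\widehat q(r,\xi)=\int e^{i\xi s}q(r,s)\,ds$, so that $q_1=\widehat q(\cdot,0)$ is the density of $V_1$. Absorb the means of the indices into $\varepsilon$. Put $\varrho=\Gamma_{12}/\Gamma_{11}$, and let $\varphi_0$ be the $N(0,\Gamma_{11})$ density. Then
$$
\widehat q(r,\xi)=e^{-\xi^2(\Gamma_{22}-\varrho\Gamma_{12})/2}\,E\big[\varphi_0(r-\varepsilon_1)\,e^{i\xi\{\varepsilon_2+\varrho(r-\varepsilon_1)\}}\big].
$$
For real $\xi$ this is an entire function of $r$. Its modulus is at most a constant times $\exp\{(\operatorname{Im}r)^2/(2\Gamma_{11})+|\xi\varrho\operatorname{Im}r|\}$, so its order is at most two.

The Fourier transform of (11) is
$$
(c-i\xi)\,\widehat q+\partial_r(u\,\widehat q)=0,\qquad r\in I. \tag{12}
$$
This excludes $u\equiv0$, so $u$ has no zeros on some interval $I'\subset I$. For small $\xi\ne0$, the ratio $R_\xi=\widehat q(\cdot,\xi)/q_1$ is meromorphic on $\mathbb C$ and not identically zero. By (12), $R_\xi'/R_\xi=i\xi/u$ on $I'$. Hence $1/u$ extends to a meromorphic function $v$ with $R_\xi'/R_\xi=i\xi v$ on $\mathbb C$ for all small $\xi\neq0$.

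A logarithmic derivative has only simple poles, with nonzero integer residues. Since $\xi$ varies over an interval, $v$ has no poles. Thus $\widehat q(\cdot,\xi)$ and $q_1$ have the same zeros, counted with multiplicity. By Hadamard's factorization theorem, $R_\xi$ is the exponential of a polynomial of degree at most two. So $v$ is a nonzero real polynomial of degree at most one.

At $\xi=0$, equation (12) gives $q_1'/q_1=v'/v-cv$ on $I'$, and hence on $\mathbb C$. If $v$ had degree one, the right side would have a real pole, which is impossible because $q_1>0$ on $\mathbb R$. So $v$ is constant. Then $q_1'/q_1$ is constant, contradicting integrability. □

**Proof of (a).** The symbol $O(\cdot)$ hides constants that depend only on the quantities listed in the theorem. We take $\lambda_n$ smaller than such a constant. Define the functionals
$$
B_0(g)=E\{\omega g(A,Y)\},\qquad B_k(g)=E\{\omega g(A,Y)(X_{(k)}-\mu_k)\},\quad 1\le k\le p.
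$$
Let $\widehat B_k$ and $\widehat D$ be the sample versions of $B_k$ and $D$ with weights $\widehat\omega_i$.

*Concentration.* With the true weights, $\widehat B_0$ and $\widehat D$ are averages of independent bounded elements of the Hilbert spaces $\mathcal H$ and $\mathcal H\otimes\mathcal U$. For $k\ge1$, the summands of $\widehat B_k$ have norm $O(|X_{i,(k)}-\mu_k|)$, and
$$
E\exp\{(X_{(k)}-\mu_k)^2/4\}\le\sqrt2/\alpha.
$$
So Lemma A.1 applies to all these averages, and also to $n^{-1}\sum_i|X_{i,(k)}-\mu_k|$. By Lemma A.2 and (A2), $\max_i|\widehat\omega_i-\omega_i|=O(\lambda_n)$ with probability at least $1-1/(2np)$. A union bound now gives, with probability at least $1-1/(np)$,
$$
\max_{0\le k\le p}\|\widehat B_k-B_k\|+\|\widehat D-D\|_{\rm op}=O(\lambda_n). \tag{13}
$$
We work on this event.

*Removal of the entry effect.* Let $g\in\mathcal G$. Since $\widehat B_0(g)=0$, the objective in (5) equals $\widehat B_k(g)$. Also $\|g\|\le1$ and $\|\widehat Dg\|\le\lambda_n$, so (13) gives $\|Dg\|=O(\lambda_n)$. We have $1/h_1'\in\mathcal U$ and $|\eta_k|\le\Gamma_{11}^{1/2}$. By (4) and (13),
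$$
\widehat B_k(g)=\rho_k\,\theta(g)+O(\lambda_n),
$$
uniformly in $k$ and $g\in\mathcal G$. Since $\mathcal G=-\mathcal G$, (6) follows with $\widehat m=\sup_{g\in\mathcal G}\theta(g)=O(1)$.

*Lower bound on $\widehat m$.* Take $G$ from Lemma 4.1 and put $g_*(a,t)=G\{h_1(a),h_2(t)\}$. Then $g_*\in\mathcal H$, and (2) gives
$$
B_0(g_*)=0,\qquad Dg_*=0,\qquad \theta(g_*)=\alpha^{-1}E\,\partial_sG(V)>0.
$$
Fix $g_0\in\mathcal H$ with $B_0(g_0)=1$, and put
$$
g_n=g_*-\{\widehat B_0(g_*)/\widehat B_0(g_0)\}\,g_0.
$$
Then $\widehat B_0(g_n)=0$. By (13), $\|g_n-g_*\|=O(\lambda_n)$ and $\|\widehat Dg_n\|=O(\lambda_n)$. Hence $g_n/K_1\in\mathcal G$ for a constant $K_1$, and $\widehat m\ge\theta(g_*)/(2K_1)$. Taking $K$ large enough proves (a).

**Proof of (b).** If $|\rho_k|\ge2K\nu_n$, then (6) gives $\widehat\rho_k\ge3\nu_n/2$. If $\widehat\rho_k>\nu_n$, then (6) gives $|\rho_k|>\nu_n/(2K)$. The size bound follows from $\sum_k\rho_k^2=\beta^\top\Sigma^2\beta\le\Gamma_{22}\|\Sigma\|_{\rm op}$. □

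**Proof of Remark 3.1.** Absorbing the further components into $\varepsilon$ shows that Lemma 4.1 remains valid, as does (4) for the Gaussian components.

For a further component, write $\zeta=\widetilde X_{(k)}-\mu_k$, $b=(\gamma_k,\beta_k)$ and $V=V^0+b\zeta$, where $V^0$ is independent of $\zeta$. For $G=g\circ(h_1^{-1},h_2^{-1})$, let $H(y)=EG(V^0+y)$. Because $V^0$ has a nonsingular Gaussian summand, the second derivatives of $H$ are $O(\|g\|)$. Taylor's formula gives
$$
E\{G(V)\zeta\}=\operatorname{var}(\zeta)\,b^\top\nabla H(0)+O(|b|^2\|g\|),\qquad E\nabla G(V)=\nabla H(0)+O(|b|\,\|g\|).
$$
So (4) holds with a remainder $O(|b|^2\|g\|)$. Since $|\eta_k|\lambda_n\le\lambda_n+\gamma_k^2$, the rest of the proof is unchanged. □

### 4.3. Proof of Theorem 3.3

Compare model $k$ with the reference model $\beta=\mathbf e_2$. In the population, the Kullback–Leibler divergence is $\|\beta-\mathbf e_2\|^2/2\le\vartheta^2$. The two models have the same law of $(\widetilde A,\widetilde T)$, with $\alpha=1/2$. The divergence is therefore the mean of the nonnegative conditional divergences of $\widetilde{\mathbf X}$ given $(\widetilde A,\widetilde T)$. Truncation at most doubles it, and censoring does not increase it. So the laws $P_k$ and $P_0$ of the sample satisfy $\mathrm{KL}(P_k,P_0)\le2n\vartheta^2$.

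Some $k\ge3$ has $P_0(k\in\widehat{\mathcal I})\le\sqrt p/(p-2)$. For this $k$, the data-processing inequality gives
$$
P_k(k\in\widehat{\mathcal I})\le\frac{2n\vartheta^2+\log2}{\log\{(p-2)/\sqrt p\}}.
$$
The right side tends to $1/4$ as $p\to\infty$. □

## 5. Discussion

In model (1), variation in the covariates can replace the assumption of independent truncation. Changing the covariates slides the error density across the observed rectangle, which eventually exposes all of it. For Gaussian covariates, their conditional means already separate effects on entry from effects on survival at the parametric rate.

The results have several limits. The dependence between the errors may not vary with the covariates, and residual censoring must be independent. Theorem 3.1 gives no rate for estimating the population law. Theorem 3.2 is a marginal result, so it does not retain an active covariate with $\rho_k=0$. Its constant is not explicit and is not claimed to be uniform over error laws. We have not studied finite-sample performance.

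Two questions remain open. The first is how to estimate $\beta$ itself in ultrahigh dimension under (1). The second is whether a polynomial-time procedure exists for the general covariate laws allowed in Theorem 3.1.

## Appendix. Technical lemmas

**Lemma A.1** (Pinelis and Sakhanenko, 1986). *Let $Z_1,\dots,Z_n$ be independent centered elements of a separable Hilbert space, with $E\|Z_i\|^m\le m!\,\sigma^2b^{m-2}/2$ for all $m\ge2$. Then, for $x>0$,*
$$
P\Big(\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|\ge x\Big)\le2\exp\Big\{-\frac{nx^2}{2(\sigma^2+bx)}\Big\}.
$$

**Lemma A.2** (Bitouzé et al., 1999). *Let $\widehat F$ be the Kaplan–Meier estimator of a survivor function $F$, based on $n$ observations independently censored by variables with survivor function $S$. There is an absolute constant $c$ such that, for $x>0$,*
$$
P\{\sqrt n\,\|S(\widehat F-F)\|_\infty>x\}\le2.5\exp(-2x^2+cx).
$$

In Section 4.2, the variable $C$ is censored by $T-A$, and $S(\tau)F(\tau)>0$ by (A2).
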